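\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\mH}{\mathbf H}
\newcommand{\mW}{\mathbf W}
\newcommand{\mK}{\mathbf K}
\newcommand{\I}{\mathbf I}
\newcommand{\fg}{\mathfrak g}
\newcommand{\uin}[1]{{|\!|\!|}#1{|\!|\!|}}

\title[A Temple--Kato like inequality by counting dimensions]
{On a Temple--Kato like inequality: a proof by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

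\begin{document}

\begin{abstract}
We give a short, self-contained proof of Grubi\v{s}i\'c's relative
Temple--Kato inequality. The inequality concerns an isolated eigenvalue of
multiplicity $m$ of a positive definite operator, and an $m$-dimensional test
subspace of the form domain whose approximation defects are small compared
with the relative gap. It bounds the relative errors of the Ritz values in
every unitary invariant norm. Our proof uses one Cauchy--Schwarz inequality
and one dimension count, with no Schur complements, scaled operator matrices
or canonical angles. It keeps the original hypothesis and constant, and it
applies unchanged in gaps of the essential spectrum.
\end{abstract}
\maketitle

\section{Introduction}

This note gives an elementary proof of the main theorem of
Grubi\v{s}i\'c's paper \cite[Theorem 3.3]{G05}. That theorem carries the
relative quadratic residual estimates of Drma\v{c} and Hari \cite{DH} from
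matrices to positive definite forms in a Hilbert space. The test vectors need
only belong to the form domain.

Section \ref{s:form} fixes the notation and proves a Cauchy--Schwarz
inequality. Section \ref{s:main} contains the dimension count and the proof of
the theorem, followed by the two-sided estimate for the lowest eigenvalue.
Section \ref{s:ex} shows that equality can occur. Beyond linear algebra we use
only the spectral theorem and the representation theorem for closed forms
\cite[Theorem VI.2.23]{Kato}.

\subsection{Earlier proofs and related methods}
The argument in \cite{G05} has three components.
\begin{enumerate}
\item The form is scaled by the inverse square root of its block diagonal
part. The singular values of the resulting off-diagonal block are identified
with the approximation defects \cite[Lemma 2.1]{G05}. This rests on the
analysis of partial isometries and canonical angles in \cite{G06}.
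\item The complementary diagonal block is shown to be invertible. This is
\cite[Lemma 2.2]{G05}, which is stated without proof as a variant of the first
order matching theorems of \cite{G06}.
\item The scaled operator matrix is factored, and Wilkinson's trick shows that
its Schur complement vanishes \cite[Theorem 3.1]{G05}.
\end{enumerate}
The later account \cite[Section 3]{G09} also goes through Wilkinson's trick,
and we know of no simpler proof. For further developments of the theory see
\cite{GN,GO}.

Here (1) is replaced by the short computation in Lemma \ref{l:cs}. Both (2)
and (3) are replaced by Lemma \ref{l:count}, which says the following. If a
form lies below an interval on one subspace and above it on an orthogonal one,
then the spectral multiplicity of the interval is at most the number of
dimensions left over. A test vector that violated the estimate could be
adjoined to one of two such subspaces. This would leave $m-1$ dimensions for
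an eigenvalue of multiplicity $m$.

The ideas behind both lemmas are known. The orthogonality used in Lemma
\ref{l:cs} and its consequence (\ref{e:comp}) occur in
\cite[Theorem 4.5 and its proof]{G06}, following the matrix case \cite{DH}.
Lemma \ref{l:count} is proved by the sign change that is customary for
quasi-definite operators, cf.\ \cite{VV,V}. It is an elementary relative of
the minimax principle in gaps \cite{DES}. Seelmann \cite{S} applies that
principle to compare an operator with its block diagonal part, much as we do
in the proof of Theorem \ref{t:main}, and obtains first order estimates. Our
contribution is to derive the whole second order theorem from these two
lemmas.

\subsection{The inequality}\label{s:stat}
Let $\mH$ be positive definite, with eigenvalues
$\lambda_1\le\lambda_2\le\cdots$ below the essential spectrum, and put
$\lambda_0=0$. Suppose that
$\lambda_{q-1}<\lambda_q=\lambda_{q+m-1}<\lambda_{q+m}$. A test subspace of
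dimension $m$ has a Rayleigh quotient $\Xi$, Ritz values
$\mu_1\le\dots\le\mu_m$ and approximation defects
$\eta_1\le\dots\le\eta_m$. It also determines a block diagonal part $\mH_P$ of
$\mH$. The definitions are recalled in Section \ref{s:form}. With $\Sigma$
denoting the spectrum, set
\begin{equation}\label{e:gq}
\fg_q=\inf\Big\{\frac{|\lambda_q-\omega|}{\omega}:
\omega\in\Sigma(\mH_P)\setminus\{\mu_1,\dots,\mu_m\}\Big\}.
\end{equation}
Then \cite[Theorem 3.3]{G05} asserts that the condition
\[
\frac{\eta_m}{1-\eta_m}<\min\Big\{
\frac{\lambda_{q+m}-\mu_m}{\lambda_{q+m}+\mu_m},
\frac{\mu_1-\lambda_{q-1}}{\mu_1+\lambda_{q-1}}\Big\}
\]
implies, for every unitary invariant norm,
\begin{equation}\label{e:orig}
\uin{\I-\lambda_q\Xi^{-1}}\le\frac{\eta_m}{\fg_q}\,
\uin{\diag(\eta_1,\dots,\eta_m)}.
\end{equation}

Under the same assumptions, Theorem \ref{t:main} shows that $\fg_q>0$ and
proves (\ref{e:orig}) with $\eta_i^2$ in place of $\eta_m\eta_i$. It also
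allows the eigenvalue to lie in a gap of the essential spectrum. We claim no
priority for these two refinements. The first can also be extracted from the
residual equation of \cite{G05}, and the second is announced in the
introduction of that paper.

\section{A form approach to the approximation defects}\label{s:form}

We use the following notation throughout.
\begin{itemize}
\item $\cH$ is a real or complex Hilbert space. Its scalar product
$(\cdot,\cdot)$ is linear in the second argument.
\item $h$ is a positive definite form, that is, a closed symmetric form with
dense domain $\cQ$ and a strictly positive lower bound. Its operator is $\mH$,
and $h[u]=h(u,u)$.
\item $P$ is the orthogonal projection onto the test subspace
$\cX\subset\cQ$, of finite dimension $m$ with $1\le m<\dim\cH$. We put
$\cY=\cQ\cap\cX^\perp=(\I-P)\cQ$, so that $\cQ=\cX\oplus\cY$.
\item $\Xi$ is the operator in $\cX$ defined by $h|_{\cX}$. Its eigenvalues
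are the Ritz values $\mu_1\le\dots\le\mu_m$.
\item $\mW$ is the operator in $\cX^\perp$ defined by $h|_{\cY}$. This
restriction is closed and densely defined in $\cX^\perp$, since $P$ is
bounded.
\item $\mH_P=\Xi\oplus\mW$. Its form has domain $\cQ$ and is given by
$h_P[x+y]=h[x]+h[y]$ for $x\in\cX$, $y\in\cY$.
\end{itemize}
Recall that the spectral projections of a positive definite operator leave its
form domain invariant.

Let $\Psi=P\mH^{-1}|_{\cX}$, a positive definite operator in $\cX$. The
\emph{approximation defects} are defined in \cite[(2.6)]{G05} by
\[
\eta_i^2=\max_{\substack{\mathcal S\subset\cX\\ \dim\mathcal S=m-i+1}}\
\min_{0\ne\psi\in\mathcal S}
\frac{(\psi,\Psi\psi)-(\psi,\Xi^{-1}\psi)}{(\psi,\Psi\psi)},
\qquad i=1,\dots,m.
\]
Introduce the self-adjoint operators
\[
B=\Xi-\Psi^{-1},\qquad C=\Xi^{-1/2}B\,\Xi^{-1/2}
\]
in $\cX$. By the Courant--Fischer theorem the $\eta_i^2$ are the eigenvalues
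of $\Psi^{-1}(\Psi-\Xi^{-1})=B\,\Xi^{-1}$. Hence they are the eigenvalues of
the similar operator $C$. Write $\eta=\eta_m$. Then $B\le\eta^2\Xi$, and
$\eta<1$ because $\Psi^{-1}$ is positive definite.

\begin{lemma}\label{l:cs}
We have $B\ge0$ and
\[
|h(x,y)|^2\le(x,Bx)\,h[y],\qquad x\in\cX,\ y\in\cY.
\]
\end{lemma}

\begin{proof}
Put $f=\Psi^{-1}x\in\cX$ and $w=\mH^{-1}f$, so that $h(w,u)=(f,u)$ for all
$u\in\cQ$. Taking $u=y$, $x$ and $w$ gives
\[
h(w,y)=0,\qquad h(w,x)=(f,x),\qquad h[w]=(f,\Psi f)=(f,x).
\]
Thus $h[x-w]=h[x]-(f,x)=(x,Bx)$. Now apply the Cauchy--Schwarz inequality to
$h(x,y)=h(x-w,y)$.
\end{proof}

In particular
$2|h(x,y)|\le2\eta\,h[x]^{1/2}h[y]^{1/2}\le\eta\,h_P[x+y]$, and so
\begin{equation}\label{e:comp}
(1-\eta)h_P[u]\le h[u]\le(1+\eta)h_P[u],\qquad u\in\cQ.
\end{equation}

\section{Temple--Kato like estimates for a multiple eigenvalue}\label{s:main}

Let $\uin{\cdot}$ be a unitary invariant norm on the $m\times m$ matrices. We
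need two of its standard properties.
\begin{enumerate}
\item[(i)] The norm of a diagonal matrix is monotone in the moduli of its
entries. This follows from $\uin{AD}\le\|A\|\,\uin{D}$.
\item[(ii)] Deleting the off-diagonal entries of a matrix $A$ does not
increase its norm. Indeed, the diagonal part is the average of $SAS$ over the
matrices $S=\diag(\pm1,\dots,\pm1)$.
\end{enumerate}
For an eigenvalue $\lambda$ of $\mH$ we define the relative gap
\begin{equation}\label{e:g}
\fg=\inf\Big\{\frac{|\lambda-\omega|}{\omega}:\omega\in\Sigma(\mW)\Big\}.
\end{equation}
It is positive exactly when $\lambda\notin\Sigma(\mW)$.

\subsection{The dimension count and the main theorem}

\begin{lemma}\label{l:count}
Let $k$ be a positive definite form with domain $\cQ$ and operator $\mK$, and
let $\alpha\le\beta$. Let $\cL_-,\cL_+\subset\cQ$ be subspaces, orthogonal in
$\cH$, such that
\[
k[u]<\alpha\|u\|^2\ \text{ on }\cL_-\setminus\{0\},\qquad
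k[u]>\beta\|u\|^2\ \text{ on }\cL_+\setminus\{0\}.
\]
Then the dimension of the spectral subspace of $\mK$ for $[\alpha,\beta]$ is
at most the codimension of $\cL_-\oplus\cL_+$ in $\cQ$.
\end{lemma}

\begin{proof}
The spectral subspace lies in $\cQ$, so it suffices to show that it contains
no nonzero vector $z=z_-+z_+$ with $z_\pm\in\cL_\pm$. Write
$[\alpha,\beta]=[c-r,c+r]$. Such a vector would satisfy
$\|(\mK-c)z\|\le r\|z\|$ and $\|z_+-z_-\|=\|z\|$. Since the mixed terms cancel
in the real part, we would get
\begin{align*}
r\|z\|^2&\ge\re\big(z_+-z_-,(\mK-c)z\big)\\
&=\big(k[z_+]-c\|z_+\|^2\big)+\big(c\|z_-\|^2-k[z_-]\big)>r\|z\|^2.
\qedhere
\end{align*}
\end{proof}

We first apply the lemma to $\mH$, using the spectral subspaces of $\mW$.

\begin{proposition}\label{p:key}
If $\lambda$ is an eigenvalue of $\mH$ of multiplicity $m$ and $\fg>0$, then
\begin{equation}\label{e:key}
-\fg^{-1}C\le\I-\lambda\Xi^{-1}\le\fg^{-1}C.
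\end{equation}
\end{proposition}

\begin{proof}
Put $a[u]=h[u]-\lambda\|u\|^2$. After multiplication by $\Xi^{1/2}$ on both
sides, (\ref{e:key}) says that $|a[x]|\le\fg^{-1}(x,Bx)$ for all $x\in\cX$.

Split $\cY=\cY_-\oplus\cY_+$ according to the spectrum of $\mW$ below and
above $\lambda$. Since $|\omega-\lambda|\ge\fg\,\omega$ on $\Sigma(\mW)$, we
have
\[
\pm a[y]\ge\fg\,h[y],\qquad y\in\cY_\pm.
\]
Suppose that $\pm a[x]>\fg^{-1}(x,Bx)$ for some $x\in\cX$ and one of the
signs. With that sign, Lemma \ref{l:cs} gives for every $y\in\cY_\pm$
\[
\pm a[x+y]>\fg^{-1}(x,Bx)-2(x,Bx)^{1/2}h[y]^{1/2}+\fg\,h[y]\ge0.
\]
So $a$ has one strict sign on the nonzero vectors of
$\spn\{x\}\oplus\cY_\pm$, and the opposite sign on those of $\cY_\mp$. These
subspaces are orthogonal, and their sum has codimension $m-1$ in $\cQ$. By
Lemma \ref{l:count} with $k=h$ and $\alpha=\beta=\lambda$, the multiplicity of
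$\lambda$ is at most $m-1$. This is a contradiction.
\end{proof}

To check that $\fg>0$ we reverse the roles. We apply the lemma to $\mH_P$,
using the spectral subspaces of $\mH$.

\begin{theorem}\label{t:main}
Let $\lambda$ be an eigenvalue of $\mH$ of multiplicity $m$, and let
$0\le\lambda_-<\lambda<\lambda_+<\infty$ satisfy
$\Sigma(\mH)\cap(\lambda_-,\lambda_+)=\{\lambda\}$. Assume that
\begin{equation}\label{e:hyp}
\frac{\eta_m}{1-\eta_m}<\min\Big\{\frac{\lambda_+-\mu_m}{\lambda_++\mu_m},
\frac{\mu_1-\lambda_-}{\mu_1+\lambda_-}\Big\}.
\end{equation}
Then $\Sigma(\mW)=\Sigma(\mH_P)\setminus\{\mu_1,\dots,\mu_m\}$, the gap $\fg$
is positive, and every unitary invariant norm satisfies
\begin{equation}\label{e:main}
\uin{\I-\lambda\Xi^{-1}}\le\frac1{\fg}\,\uin{\diag(\eta_1^2,\dots,\eta_m^2)}
\le\frac{\eta_m}{\fg}\,\uin{\diag(\eta_1,\dots,\eta_m)}.
\end{equation}
\end{theorem}

\begin{proof}
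Clearing denominators in (\ref{e:hyp}) gives $\lambda_-<(1-2\eta)\mu_1$ and
$\mu_m<(1-2\eta)\lambda_+$. Since $1-2\eta\le(1-\eta)^2\le(1+\eta)^{-2}$, it
follows that
\[
J:=\big[(1-\eta)\mu_1,(1+\eta)\mu_m\big]\ \subset\
G:=\Big(\frac{\lambda_-}{1-\eta},\frac{\lambda_+}{1+\eta}\Big).
\]
Split $\cQ=\cL_-\oplus\cE\oplus\cL_+$ according to the spectrum of $\mH$
below, at and above $\lambda$. By (\ref{e:comp}),
\[
h_P[u]\le\frac{\lambda_-}{1-\eta}\|u\|^2\ \text{ on }\cL_-,\qquad
h_P[u]\ge\frac{\lambda_+}{1+\eta}\|u\|^2\ \text{ on }\cL_+.
\]
Whenever $J\subset[\alpha,\beta]\subset G$, Lemma \ref{l:count} shows that the
spectral subspace of $\mH_P=\Xi\oplus\mW$ for $[\alpha,\beta]$ has dimension
at most $\dim\cE=m$. It contains $\cX$, so it equals $\cX$. Hence $\mW$ has no
spectrum in the open interval $G$.

Next, $\lambda\in J$. If $\lambda<(1-\eta)\mu_1$, then (\ref{e:comp}) gives
$h_P[u]<\mu_1\|u\|^2$ for nonzero $u\in\cL_-\oplus\cE$. If
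$\lambda>(1+\eta)\mu_m$, it gives $h_P[u]>\mu_m\|u\|^2$ for nonzero
$u\in\cE\oplus\cL_+$. In either case Lemma \ref{l:count} applies to $\mH_P$
and $[\mu_1,\mu_m]$ with codimension zero. This is impossible, since $\mu_1$
is an eigenvalue of $\mH_P$.

Thus $\Sigma(\mW)$ contains none of $\mu_1,\dots,\mu_m,\lambda$, which proves
the first two assertions. In an orthonormal eigenbasis of $\Xi$, the diagonal
entries of (\ref{e:key}) give $|1-\lambda/\mu_i|\le C_{ii}/\fg$. By (i) and
(ii),
\[
\fg\,\uin{\I-\lambda\Xi^{-1}}\le\uin{\diag(C_{11},\dots,C_{mm})}\le\uin{C}
=\uin{\diag(\eta_1^2,\dots,\eta_m^2)}.
\]
The second inequality in (\ref{e:main}) follows from (i).
\end{proof}

\begin{remark}
Take $\lambda=\lambda_q$, $\lambda_-=\lambda_{q-1}$ and
$\lambda_+=\lambda_{q+m}$. The first assertion of the theorem gives
$\fg=\fg_q$, so (\ref{e:main}) contains (\ref{e:orig}). The Hilbert--Schmidt
norm yields the remaining statement of \cite[Theorem 3.3]{G05},
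\[
\Big[\sum_{i=1}^m\frac{(\lambda_q-\mu_i)^2}{\mu_i^2}\Big]^{1/2}
\le\frac{\eta_m}{\fg_q}\Big[\sum_{i=1}^m\eta_i^2\Big]^{1/2}.
\]
\end{remark}

\subsection{Two-sided estimates for the lowest eigenvalue}
The proof of the main theorem is complete. Proposition \ref{p:key} also gives
the companion result \cite[Theorem 3.4]{G05}, provided that the gap there is
understood as in (\ref{e:g}). Section \ref{s:ex} shows that this reading is
necessary.

\begin{theorem}\label{t:low}
Let $\lambda=\min\Sigma(\mH)$ be an eigenvalue of multiplicity $m$. Suppose
that the rest of the spectrum lies in $[\lambda_+,\infty)$ and that
$\mu_m<\lambda_+$. Then $\fg\ge(\lambda_+-\mu_m)/\lambda_+$ and
\begin{equation}\label{e:low}
\eta_i^2\le\frac{\mu_i-\lambda}{\mu_i}\le\frac{\eta_i^2}{\fg},
\qquad i=1,\dots,m.
\end{equation}
\end{theorem}

\begin{proof}
The gap estimate comes from a case of Aronszajn's inequality, cf.\
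\cite[Chapter III]{B}, which we prove directly. The form
$a[u]=h[u]-\lambda\|u\|^2$ is now nonnegative. Let $y\in\cY$ be a unit vector.
The space $\cX\oplus\spn\{y\}$ has dimension $m+1$, so it contains a unit
vector $x+ty$ orthogonal to the eigenspace of $\lambda$. Therefore
\[
\lambda_+-\lambda\le a[x+ty]
\le\big((\mu_m-\lambda)^{1/2}\|x\|+a[y]^{1/2}|t|\big)^2
\le\mu_m-\lambda+a[y].
\]
With $\delta=\lambda_+-\mu_m$ this says that $\mW\ge(\lambda+\delta)\I$. Since
$\lambda\le\mu_m$, we obtain
$\fg\ge\delta/(\lambda+\delta)\ge\delta/\lambda_+$.

Next, $\Psi\le\lambda^{-1}\I$ gives $B\le\Xi-\lambda\I$. Together with
Proposition \ref{p:key} this yields
$C\le\I-\lambda\Xi^{-1}\le\fg^{-1}C$. Comparing the ordered eigenvalues proves
(\ref{e:low}).
\end{proof}

The norm and trace estimates of \cite[Theorem 3.4]{G05}, with the gap $\fg$,
follow from (\ref{e:low}) by (i) and by summation.

\section{A simple model problem}\label{s:ex}

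For $0<\varepsilon<1$ and $1\le\omega\le2$, consider the operator
\[
\mH=\begin{bmatrix}1&\varepsilon\\ \varepsilon&\omega\end{bmatrix}
\oplus\diag(3,4,5,\dots)
\]
in $\ell^2$. Let $\cX$ be the first coordinate axis and let $\lambda$ be the
lowest eigenvalue. Then $\mu_1=1$, $\eta_1^2=\varepsilon^2/\omega$ and
$\fg=(\omega-\lambda)/\omega$. The characteristic equation
$(1-\lambda)(\omega-\lambda)=\varepsilon^2$ reads
\[
\frac{\mu_1-\lambda}{\mu_1}=\frac{\eta_1^2}{\fg}.
\]
For $\omega=2$ and small $\varepsilon$, condition (\ref{e:hyp}) holds with
$\lambda_-=0$ and $\lambda_+=\lambda_2$. So equality can occur in
(\ref{e:main}).

For $\omega=1$ we have $\lambda=1-\varepsilon$ and
$\mu_1<\lambda_2=1+\varepsilon$, so Theorem \ref{t:low} applies. Here the Ritz
value also belongs to $\Sigma(\mW)$. If it is removed from $\Sigma(\mH_P)$ as
a point of a set, then (\ref{e:gq}) gives $\fg_1=(2+\varepsilon)/3$, and
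$\eta_1^2/\fg_1$ is smaller than the error $\varepsilon$. In
\cite[Theorem 3.4]{G05} the Ritz values must therefore be removed according to
multiplicity, which is what (\ref{e:g}) does. Under the hypothesis of the main
theorem the two readings agree, by Theorem \ref{t:main}.

\section{Conclusion}

The relative Temple--Kato inequality follows from two facts. The $m\times m$
matrix $\Xi-\Psi^{-1}$ controls the coupling between the test subspace and its
complement. An eigenvalue of multiplicity $m$ needs $m$ dimensions outside any
orthogonal pair of subspaces on which the shifted form has opposite signs.
This argument produces inequalities only. It does not give the exact residual
equation of \cite{G05}, which is used there to study asymptotic exactness.

\end{document}
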